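# The Range of Validity of the k-Means Manipulation Test in Boundary Discontinuity Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bugni, Crippa, and Restrepo (2026) test for manipulation in a boundary discontinuity design by clustering the $q$ observations nearest the boundary and comparing their sides with fair coin flips. They prove validity for fixed $q$ and for boundaries that are smooth off a closed null set. We find the exact rate at which $q$ may grow. Consider piecewise smooth boundaries and null densities that are Lipschitz and bounded away from zero on a compact support. The unmodified test is asymptotically valid for all such densities if and only if $q=o(q_n^*)$. The threshold $q_n^*$ is $n^{2/3}(\log n)^{1/3}$ if the boundary is smooth or there are at least three running variables. It is $(n\log n)^{1/2}$ for a planar boundary with a corner. Below the threshold, $q$ may be chosen from the distances and projections, and letting $q$ diverge makes the test consistent. For fixed $q$, we remove the smoothness condition on the boundary in dimension three or more. We also show that all clustering rules give valid tests if and only if almost every boundary point is touched by a ball from each side.

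## 1 Introduction

This paper determines how many observations the manipulation test of Bugni, Crippa, and Restrepo (2026), henceforth BCR, can use while keeping its size. In a boundary discontinuity design (BDD), treatment depends on the side of a known boundary $\mathcal B\subset\mathbb R^d$ on which a running variable falls. As in McCrary (2008), a jump in the density across $\mathcal B$ is read as evidence of manipulation. BCR select the $q$ observations nearest $\mathcal B$, group their projections by $k$-means for every $k\le q$, and reject if some group is too unbalanced between the two sides.

Their main theorem establishes asymptotic validity when $q$ is fixed and $\mathcal B$ is a $C^{\max\{2,d-1\}}$ manifold outside a closed null set. With $q$ fixed the test is not consistent, and BCR leave diverging and data-dependent $q$ open.

Our main result, Theorem 3.3, gives the exact growth threshold in piecewise smooth designs with a Hölder density bounded away from zero. For Lipschitz densities it reads as follows.

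| Design | Valid for all null densities if and only if |
|---|---|
| $d\ge3$, edges and corners allowed | $q=o(n^{2/3}(\log n)^{1/3})$ |
| $d=2$, smooth boundary | $q=o(n^{2/3}(\log n)^{1/3})$ |
| $d=2$, boundary with a corner | $q=o((n\log n)^{1/2})$ |

The last row includes the usual design with two scores and two cutoffs. There, once $q$ exceeds a large multiple of $\sqrt{n\log n}$, the test rejects with probability tending to one even if the density is constant.

The threshold cannot be reached by showing that the sides are close to fair coins in total variation. With three or more scores, that approximation already fails when $q$ is of order $\sqrt n$. We instead analyze the geometry of optimal $k$-means partitions at all resolutions. We show that, with probability tending to one, no cluster affected by a departure from fair coin flipping attains the maximum in the statistic.

We also identify the role of boundary smoothness when $q$ is fixed (Theorem 3.2). For the $k$-means test, the manifold condition can be deleted when $d\ge3$. The same holds when $d=2$, unless two perpendicular lines each meet $\mathcal B$ in a set of positive length. For arbitrary clustering rules, we give a weaker condition that is necessary and sufficient.

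Section 1.1 reviews earlier work, Section 2 recalls the test, Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs and Appendix B an example.

### 1.1 Related Literature

The closest paper is BCR. We cite its numbered statements from the August 2026 version. The December 2026 revision extends validity to arbitrary measurable clustering rules and derives limiting power, still for fixed $q$. Crippa (2025) and Samiahulin (2026) propose other multivariate manipulation tests, both based on density estimation.

With a scalar running variable, Bugni and Canay (2021) and Firmin (2026) allow $q=o(n^{2/3})$ under a Lipschitz condition. Bugni, Canay, and Kim (2026) give general Hellinger and total variation bounds for a growing number of neighbors of a point. Our Theorem 3.1 is a two-sided bound of this kind for neighbors of a boundary. The inequality behind its lower bound is known (Kontorovich, 2024), and we include a short proof of the case we need. Cattaneo, Titiunik, and Yu (2025) show that kinks in the boundary also harm distance-based estimators of treatment effects.

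Several of our tools are adapted from other areas. Lemma A.1 uses a special case of the local Steiner formula of Hug, Last, and Weil (2004); see Menne and Santilli (2017) on points touched by balls. Lemma A.2 is a weighted statement about one-sided Minkowski content, in the line of Ambrosio, Colesanti, and Villa (2008). The argument of relocating one center in Lemma A.5 comes from quantization theory (Gruber, 2004; see also Zhu, 2017). We apply it to an empirical measure, down to clusters of size $\log q$. Approximating scanned sets by a small net is standard for scan statistics (Walther, 2010; Arias-Castro, Candès, and Durand, 2011).

## 2 The Test

### 2.1 Setup

Let $Z_1,\dots,Z_n$ be i.i.d. copies of $Z\in\mathbb R^d$, $d\ge2$, and let $T:\mathbb R^d\to\{0,1\}$ be a known Borel assignment rule. The topological boundary $\mathcal B$ of $\{T=1\}$ is nonempty and Lebesgue null. Write $D(z)=\operatorname{dist}(z,\mathcal B)$, and let $B(z)$ be a Borel choice of nearest boundary point, which is unique for almost every $z$. Let $\mu$ be the Hausdorff measure $\mathcal H^{d-1}$ restricted to $\mathcal B$, and let $\mathbb B(x,r)$ denote a closed ball.

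Throughout, $Z$ has a density $f$ on $\{D\le\delta\}$ for some $\delta>0$, and
$$F(u)\equiv P(D(Z)\le u)>0\quad\text{for all }u>0.$$
We write $P_u$ and $E_u$ for probability and expectation given $D(Z)\le u$.

Let $f_t(b)$ be the limit of $f(z)$ as $z\to b$ with $z\notin\mathcal B$ and $T(z)=t$. The hypotheses are
$$H_0:\ f_0=f_1\ \ \mu\text{-a.e.}\qquad\text{vs.}\qquad H_1:\ \mu(f_0\ne f_1)>0. \tag{2.1}$$
Under BCR's assumptions, $f_0$ and $f_1$ are continuous on $\mathcal B$ and $\mu$ has full support, so (2.1) is their testing problem.

**Running Example.** *We use the two-score rule studied by BCR, with the cutoffs moved to zero: $T(z)=\mathbf 1\{z_1\ge0\text{ or }z_2\ge0\}$. The boundary consists of the two negative half-axes and the origin.*

### 2.2 Testing procedure

Fix a level $\alpha\in(0,1)$ and an integer $1\le q<n$.

**Step 1: Selection.** Keep the $q$ observations with the smallest distances, breaking ties by index, and list them in sample order as $\tilde Z_1,\dots,\tilde Z_q$. Record the projections $\tilde B_j=B(\tilde Z_j)$ and the signs $\xi_j=2T(\tilde Z_j)-1$.

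**Step 2: Clustering.** For each $k=1,\dots,q$, partition $\{1,\dots,q\}$ into $k$ nonempty clusters so as to minimize the within-cluster sum of squares of the projections. Ties are broken by any measurable rule based on the projections. Let $\mathcal A$ be the collection of all resulting clusters, so that $|\mathcal A|\le q^2$.

**Step 3: Testing.** With $\xi(A)=\sum_{j\in A}\xi_j$, compute
$$M(\xi)=\max_{A\in\mathcal A}\frac{|\xi(A)|}{\sqrt{|A|}},$$
which is twice BCR's statistic. The critical value $\mathrm{cv}$ is the $1-\alpha$ quantile of $M(\xi^*)$, where $\xi^*$ consists of independent fair signs and $\mathcal A$ is held fixed. The test $\phi_n^{\rm nr}(q)$ rejects if $M(\xi)>\mathrm{cv}$. The test $\phi_n^{\rm r}(q)\ge\phi_n^{\rm nr}(q)$ randomizes at equality so that its rejection probability under fair signs is exactly $\alpha$. By Hoeffding's inequality and a union bound,
$$\mathrm{cv}\le\sqrt{2\log(2|\mathcal A|/\alpha)}. \tag{2.2}$$

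We call this the *$k$-means test*, and we also consider a wider class. Let
$$X=\{(B(Z_i),D(Z_i))\}_{i=1}^n.$$
A *relabeling test* is a measurable function $\phi(X,\xi)\in[0,1]$ whose average over $\xi\in\{-1,1\}^q$ equals $\alpha$ for every $X$. Using any measurable clustering of the projections in Step 2, followed by the randomized Step 3, gives a relabeling test.

## 3 Assumptions and main results

### 3.1 Assumptions

For $b\in\mathcal B$, let $\rho_t(b)$ be the supremum of the radii of open balls that lie in $\{T=t\}$ and have $b$ on their boundary. Set $\rho_t(b)=0$ if there is no such ball. Define
$$\rho(b)=\min\{\rho_0(b),\rho_1(b)\},\qquad \zeta(b)=2\cdot\mathbf 1\{\rho_1(b)>\rho_0(b)\}-1.$$
If $\rho(b)>0$, the balls on the two sides are tangent at $b$. They determine a unit normal $\nu(b)$ pointing toward the treated side.

The first assumption is used for fixed $q$ and for consistency.

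**Assumption 3.1.**

(a) $f$ is bounded on $\{D\le\delta\}$, the limits $f_0,f_1$ exist $\mu$-a.e., and $\int(f_0+f_1)\,d\mu>0$.

(b) $\mu$ is finite on bounded sets.

(c) For some $\gamma>0$, each of $\{T=0\}$ and $\{T=1\}$ fills at least a fraction $\gamma$ of the volume of every ball centered on $\mathcal B$ with radius below $\gamma$.

(d) $\lim_{r\to\infty}\limsup_{u\downarrow0}P(D(Z)\le u,\ \|Z\|>r)/u=0$.

This follows from parts (a), (b), (c), and (e) of BCR's Assumption 3.1. Their manifold condition is omitted. Growth rates require quantitative information, which the second assumption supplies.

**Assumption 3.2.** There are constants $s\in(0,1]$, $L\ge1$, and $\delta>0$, a nonempty compact set $\mathcal B_0\subseteq\mathcal B$, and a closed, possibly empty set $\Sigma\subseteq\mathcal B$ such that the following hold, where $\ell(b)=\min\{\delta,\operatorname{dist}(b,\Sigma)/L\}$.

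(a) $r^{d-1}/L\le\mu(\mathcal B_0\cap\mathbb B(b,r))\le Lr^{d-1}$ for $b\in\mathcal B_0$ and $0<r\le\delta$.

(b) For $x\in\mathbb R^d$ and $0<u\le r$, the set $\Sigma\cap\mathbb B(x,r)$ can be covered by at most $L(r/u)^{d-2}$ balls of radius $u$.

(c) Near each $b\in\mathcal B_0\setminus\Sigma$, the set $\mathcal B$ is a $C^2$ hypersurface with principal curvatures bounded in absolute value by $L$, and $\rho(b)\ge\ell(b)$.

(d) On $\{D\le\delta\}$, we have $f\le L$ and $B(Z)\in\mathcal B_0$ almost surely. For $b\in\mathcal B_0\setminus\Sigma$ and $|w|<\ell(b)$,
$$f(b)\ge1/L,\qquad |f(b+w\nu(b))-f(b)|\le L|w|^s.$$

Here $\mathcal B_0$ is the part of the boundary reached by the data, and $\Sigma$ contains its edges and corners. Part (d) asks for Hölder continuity only in the normal direction. We write $\chi=\mathbf 1\{\Sigma\ne\emptyset\}$. For given $(T,\mathcal B_0,\Sigma,s)$, let $\mathcal P_s$ be the set of distributions that satisfy $H_0$ and Assumption 3.2 for some $L$ and $\delta$.

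**Running Example.** *Suppose $Z$ is supported on a closed axis-parallel rectangle with the origin in its interior, and $f$ is positive and Lipschitz there. Let $\mathcal B_0$ be the part of $\mathcal B$ in the rectangle, and let $\Sigma=\{0\}$. Since $\rho(b)=\|b\|$, Assumption 3.2 holds with $s=1$. The same applies, on a box in any dimension, to every nonconstant rule that depends only on which scores reach their cutoffs. In that case, $\Sigma$ is the set of boundary points at which at least two scores equal their cutoffs.*

### 3.2 Properties of the test

We present the results in the order of the three steps. The main one is Theorem 3.3.

#### Step 1: Selection

Let $\beta=E[2T(Z)-1\mid B(Z),D(Z)]$. Lemma A.1 shows that, at $(B(Z),D(Z))=(b,w)$ with $w\le\delta$, almost surely
$$\beta=\begin{cases}\dfrac{h_+(b,w)-h_-(b,w)}{h_+(b,w)+h_-(b,w)}&\text{if }w<\rho(b),\\[2mm] \zeta(b)&\text{otherwise,}\end{cases} \tag{3.1}$$
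where $h_\pm(b,w)=f(b\pm w\nu(b))\det(I\pm w\nabla\nu(b))$ and $\nabla\nu$ is the tangential derivative of $\nu$. In particular, if an observation lies farther than $\rho(b)$ from its projection $b$, then the projection reveals its side.

Let $\beta_j$ be the value of $\beta$ for $\tilde Z_j$, and let $V=\sum_{j=1}^q\beta_j^2$.

**Theorem 3.1 (Finite-sample error of relabeling).** *For every boundary and every $q<n$, with suprema taken over all relabeling tests,*
$$\frac{\min\{\alpha,1-\alpha\}}{3}\,E\min\{1,\sqrt V\}\ \le\ \sup_\phi\,(E\phi-\alpha)\ \le\ \sup_\phi|E\phi-\alpha|\ \le\ E\min\{1,\sqrt V\}.$$
*Hence all relabeling tests are asymptotically valid if and only if $V\to0$ in probability. Under Assumption 3.2, this holds if $q(q/n)^{2s}+\chi q^2/n\to0$.*

#### Step 2: Clustering

For fixed $q$, the relevant quantity is the density-weighted share of the boundary that is not touched from both sides:
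$$\theta=\int_{\{\rho=0\}}f_1\,d\mu\Big/\int f_1\,d\mu.$$

**Theorem 3.2 (Validity without the manifold condition).** *Let Assumption 3.1 and $H_0$ hold.*

*(a) If $\theta=0$, then for each fixed $q$, $E\phi\to\alpha$ uniformly over relabeling tests.*

*(b) If $\theta>0$, replace Step 2 by the rule that groups observations according to the value of $\zeta(\tilde B_j)$. The resulting test satisfies*
$$\lim_{q\to\infty}\liminf_{n\to\infty}E\phi_n^{\rm nr}(q)=1.$$

*(c) Suppose that $d\ge3$, or that $d=2$ and no two perpendicular lines both have positive $\mu$-measure. Then, whatever the value of $\theta$, the $k$-means test satisfies $E\phi_n^{\rm r}(q)\to\alpha$ and $\limsup_nE\phi_n^{\rm nr}(q)\le\alpha$ for each fixed $q$.*

Wherever $\mathcal B$ is locally a $C^2$ hypersurface, Assumption 3.1(c) puts its two sides in different regions, so $\rho>0$ there. Part (a) therefore contains BCR's Theorem 3.3. By Alexandrov's theorem it also covers every convex body, including those with a dense set of corners, which the manifold condition excludes. Appendix B gives a continuously differentiable boundary with $\theta=1$.

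#### Step 3: Testing

Define
$$\sigma=\begin{cases}\min\{s,1/2\}&\text{if }d=2\text{ and }\Sigma\ne\emptyset,\\ s&\text{otherwise,}\end{cases}\qquad\qquad q_n^*=(n^{2\sigma}\log n)^{1/(2\sigma+1)}.$$
When $d=2$, we call $v\in\mathcal B$ a *corner* if it is a nearest boundary point of two points that are not collinear with $v$. The origin in the running example is a corner.

**Theorem 3.3 (Sharp range of validity).** *Consider the $k$-means test.*

*(a) For each $P\in\mathcal P_s$ there is $c_0>0$ such that, for any integers $1\le\hat q_n\le c_0q_n^*$ that are measurable functions of $X$,*
$$\lim_{n\to\infty}E\phi_n^{\rm r}(\hat q_n)=\alpha\qquad\text{and}\qquad\limsup_{n\to\infty}E\phi_n^{\rm nr}(\hat q_n)\le\alpha.$$
*The constant $c_0$ and the convergence are uniform over members of $\mathcal P_s$ with common $L$ and $\delta$.*

*(b) Suppose $\mathcal P_s\ne\emptyset$. If $\sigma<s$, suppose also that some member of $\mathcal P_s$ has density bounded away from zero near a corner. If $q_n=o(n)$ and $\limsup_nq_n/q_n^*>0$, then $\limsup_nE\phi_n^{\rm nr}(q_n)=1$ for some $P\in\mathcal P_s$.*

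*(c) Let $d=2$. Take any distribution such that $F(u)\asymp u$ as $u\downarrow0$ and $f$ is bounded away from zero near a corner. There is $C_0$ such that $E\phi_n^{\rm nr}(q_n)\to1$ whenever $C_0\sqrt{n\log n}\le q_n=o(n)$.*

Thus, under the conditions of part (b), a sequence $q_n=o(n)$ gives a valid test for all of $\mathcal P_s$ if and only if $q_n=o(q_n^*)$. The next result shows what is gained by letting $q$ grow.

**Theorem 3.4 (Consistency).** *Let Assumption 3.1 and $H_1$ hold, and suppose that $B(Z)$ is almost surely confined to a bounded set on $\{D(Z)\le\delta\}$. If $q_n\to\infty$ and $q_n=o(n)$, the $k$-means test satisfies $E\phi_n^{\rm nr}(q_n)\to1$.*

### 3.3 Discussion

The reason corners matter in the plane is visible in the running example. The selected observations lie within a distance $u\asymp q/n$ of the boundary. About $nu^2\asymp q^2/n$ of them fall in the positive quadrant. These are all treated and all project to the origin, so for some $k$ they form a cluster of their own. Its standardized imbalance is of order $q/\sqrt n$, while the critical value is of order $\sqrt{\log q}$.

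Now take $T(z)=\mathbf 1\{\max_iz_i\ge0\}$ with $d\ge3$ and $Z$ uniform on $[-1,1]^d$. Again about $q^2/n$ selected observations have two positive coordinates and project onto an edge, where $\beta_j=1$. By Theorem 3.1, some relabeling test is invalid unless $q=o(\sqrt n)$. However, these projections are spread along the edges, and large $k$-means clusters are too round to isolate them. This is why the $k$-means test remains valid up to $n^{2/3}(\log n)^{1/3}$.

BCR's null simulation design uses the running example with a Gaussian density, which is not covered by Assumption 3.2. There $F(u)\asymp u$, and (3.1) gives $E_u\beta^2=O(u)$. Theorem 3.1 yields validity for $q=o(\sqrt n)$, and Theorem 3.3(c) yields failure for $q\ge C_0\sqrt{n\log n}$.

Finally, $\hat q_n$ in Theorem 3.3(a) may be any function of the unsigned distances and the projections, and it need not concentrate around a deterministic sequence. It may not use the sides.

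## 4 Conclusions and future research

We have extended BCR's validity theorem from fixed $q$ to the largest possible order of growth in piecewise smooth designs, where the test also becomes consistent. For fixed $q$, we have replaced their manifold condition by a necessary and sufficient one, and shown that $k$-means needs neither when $d\ge3$.

Some questions remain. The constant $c_0$ is not explicit, and the sharp positive result requires a density bounded away from zero. Theorem 3.2 does not cover the $k$-means test on planar boundaries that have both $\theta>0$ and perpendicular straight parts. The results specific to $k$-means concern exact minimizers. For local minimizers, such as those returned by Lloyd's algorithm, our guarantees are Theorems 3.1 and 3.2(a).

## Appendix A. Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $q$, or $u$ and may change between occurrences. For a binomial variable $Y$ and $y>0$, we use
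$$P(Y\ge y)\le(e\,EY/y)^y,\qquad P(Y\le EY/2)\le e^{-EY/8}. \tag{A.1}$$

Let $U_q$ be the $(q+1)$th smallest distance. Level sets of $D$ are Lebesgue null, so $D(Z)$ has no atoms in $[0,\delta]$. By Kaufmann and Reiss (1992, Theorem 1), given $U_q=u<\delta$, the selected observations are i.i.d. with law $P_u$. If $q=o(n)$, then $U_q\to0$ in probability.

If $u/C_1\le F(u)\le C_1u$ for $u\le u_0$, then Chernoff's bounds give, for $t\ge2C_1$ and $tq/n\le u_0$,
$$P(U_q>tq/n)\le e^{-tq/(8C_1)},\qquad P\big(U_q<q/(2C_1n)\big)\le e^{-q/8}. \tag{A.2}$$

Given $X$, the signs of all $n$ observations are independent, with means given by their values of $\beta$. We may therefore generate them as follows. Given $X$, declare each observation *forced* with probability $|\beta|$, independently, and let $\mathcal F$ be the set of forced observations. Draw fair signs $\xi^*$ independently of $(X,\mathcal F)$. Give each forced observation the sign of its $\beta$, and give every other observation its sign in $\xi^*$. This reproduces the joint law of $X$ and the signs.

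Under Assumption 3.2 we write
$$\bar r=\max\{\delta,\operatorname{diam}\mathcal B_0\},\qquad N(r)=qr^{d-1},\qquad r_q=(\log q/q)^{1/(d-1)},$$
so that $N(r_q)=\log q$. Projections are always counted with multiplicity.

### A.1 Proof of theorems

**Proof of Theorem 3.1.**

*Part 1: upper bound.* Given $X$, the $\chi^2$-divergence of $\xi$ from fair signs is $\prod_j(1+\beta_j^2)-1\le e^V-1$. The total variation distance is thus at most $\frac12\sqrt{e^V-1}$, which is at most $\sqrt V$ when $V\le1$. Hence $|E[\phi\mid X]-\alpha|\le\min\{1,\sqrt V\}$.

*Part 2: lower bound.* Put $a_j=\lambda\beta_j$, where $\lambda=\frac12\min\{V^{-1/2},V^{-1}\}$ if $V>0$ and $\lambda=0$ otherwise. By symmetry,
$$\phi=\alpha+\min\{\alpha,1-\alpha\}\sin\Big(\sum_ja_j\xi_j\Big)$$
is a relabeling test. Given $X$, the mean of the sine is the imaginary part of $\prod_j(\cos a_j+i\beta_j\sin a_j)$.

Since $\sum_ja_j^2\le1/4$, this product has modulus at least $\prod_j\cos a_j\ge7/8$. Its argument is $\vartheta=\sum_j\arctan(\beta_j\tan a_j)$. Each term lies between $\beta_ja_j$ and $2\beta_ja_j$, by concavity of $\arctan$ on $[0,\infty)$ and because $|a_j|\le1/2$. Therefore $\frac12\min\{1,\sqrt V\}\le\vartheta\le1$. Since $\sin\vartheta\ge0.84\,\vartheta$ on $[0,1]$, the imaginary part is at least $\frac13\min\{1,\sqrt V\}$.

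*Part 3: the rate.* Under Assumption 3.2, Lemma A.3 gives $E[V\mid U_q=u]\le C_1q(u^{2s}+\chi u)$ for small $u$. By (A.2), $U_q=O_p(q/n)$. The last claim follows. ∎

**Proof of Theorem 3.2.** Let $\Lambda=\int f_1\,d\mu$ and $G=\{z:D(z)<\rho(B(z))\}$. By Lemma A.2, $F(u)/u\to2\Lambda\in(0,\infty)$.

*Part 1: proof of (a) and (b).* By Lemma A.1 and $H_0$, for $\mu$-a.e. $b$ with $\rho(b)>0$, we have $h_\pm(b,w)\to f_1(b)$ as $w\downarrow0$. Also, $h_\pm\le2^{d-1}\sup f$ for $w<\min\{\rho(b),\delta\}$. For each $r$, dominated convergence gives
$$\frac1u\int_{\{\rho>0\}\cap\mathbb B(0,r)}\int_0^u\big|h_\pm(b,w)\mathbf 1\{w<\rho(b)\}-f_1(b)\big|\,dw\,d\mu(b)\to0.$$
By Assumption 3.1(d), $P_u(\|B(Z)\|>r)$ vanishes as $u\downarrow0$ and then $r\to\infty$. Using (A.7) and (3.1), we obtain
$$P_u(Z\in G)\to1-\theta,\qquad E_u[|\beta|\mathbf 1\{Z\in G\}]\to0. \tag{A.3}$$

If $\theta=0$, then $E[V\mid U_q=u]=qE_u\beta^2\to0$ as $u\downarrow0$. Theorem 3.1 gives (a).

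Now let $\theta>0$. Since $\beta=\zeta(B(Z))$ outside $G$, (A.3) gives $E_u[\zeta(B(Z))(2T(Z)-1)]\to\theta$. By Hoeffding's inequality, given a sufficiently small value of $U_q$,
$$\sum_j\zeta(\tilde B_j)\xi_j\ge\theta q/2$$
with probability at least $1-e^{-\theta^2q/32}$. On this event, one of the at most two clusters has $|\xi(A)|\ge\theta q/4$, so $M(\xi)\ge\theta\sqrt q/4$. By (2.2), $\mathrm{cv}\le\sqrt{2\log(4/\alpha)}$. This proves (b).

*Part 2: absence of ties.* Let $Q=f_1\mu/\Lambda$. We show that, under the hypothesis of (c), distinct partitions of $\{1,\dots,q\}$ have distinct costs at $Q^q$-almost every $(b_1,\dots,b_q)$.

The cost of a partition is $\sum_j\|b_j\|^2-\sum_A|A|^{-1}\|\sum_{j\in A}b_j\|^2$. Given two distinct partitions, choose $i\ne j$ that share a cluster in exactly one of them. With the other coordinates fixed, the difference in costs as a function of $(x,y)=(b_i,b_j)$ has the form
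$$a\langle x,y\rangle+g_1(x)+g_2(y),\qquad a\ne0.$$
By Fubini's theorem, it suffices to show that the zero set $S$ of such a function is $Q^2$-null.

Suppose it is not. By two applications of the Cauchy–Schwarz inequality, the set of $(x,x',y,y')$ with $\{x,x'\}\times\{y,y'\}\subseteq S$ has measure at least $(Q^2(S))^4>0$. Taking the alternating sum of the four equations shows that $\langle x-x',y-y'\rangle=0$ on this set.

Fix $(x',y')$ with a section of positive measure. Then, for a set of $x\ne x'$ of positive $Q$-measure, the hyperplane through $y'$ orthogonal to $x-x'$ has positive $Q$-measure. Distinct hyperplanes intersect in a $\mu$-null set, so only countably many have positive $Q$-measure. Hence some line through $x'$ has positive $\mu$-measure and is orthogonal to a hyperplane of positive $\mu$-measure. This is impossible for $d\ge3$, where lines are $\mu$-null, and is excluded by hypothesis for $d=2$.

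*Part 3: proof of (c).* By Lemma A.2, $\{(\tilde B_j,\xi_j)\}_{j\le q}$ converges in law to $q$ independent draws from $Q$ paired with independent fair signs. By Part 2, all optimal partitions are unique and locally constant at $Q^q$-almost every configuration. The conditional rejection probability of $\phi_n^{\rm r}$ is therefore a bounded function of the projections and signs that is almost surely continuous under the limit law. Its mean under that law is $\alpha$, which proves (c). ∎

**Proof of Theorem 3.3.** Parts 1–3 prove (a) by showing that $M(\xi)=M(\xi^*)$ with probability tending to one. Parts 4 and 5 prove (c) and (b).

Take $\kappa$ and $K$ from Lemma A.4, and $c_2$ and $p$ from Lemma A.5. Put $C_3=4^{d-1}K/c_2$, and fix $\varepsilon\in(0,1)$ such that
$$1.1\sqrt{1+C_3\varepsilon}+\sqrt{6C_3\varepsilon}+2\varepsilon\sqrt{C_3}\le1.3. \tag{A.4}$$
Let $\mathcal E_q$ be the event of Lemma A.4 for this $\varepsilon$. In Parts 1 and 2, $q$ is large and we condition on a value of $(X,\mathcal F)$ in $\mathcal E_q$. Only $\xi^*$ is then random, and all bounds are uniform over the conditioning value.

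*Part 1: the maximum under fair signs is large.* Take $k=\lfloor q^{0.9}\rfloor$. Some cluster in this partition has at least $q^{0.1}\ge\log q$ members. By Lemma A.5, all $k$ clusters then have at least $(c_2/K)q^{0.1}$ members.

For a sum $S_m$ of $m$ fair signs, $P(S_m>x\sqrt m)$ is asymptotically equivalent to the standard normal tail at $x$ when $x\to\infty$ and $x=o(m^{1/6})$ (Feller, 1968, Section VII.6). Since $1.3^2/2<0.85$, each of the $k$ clusters satisfies $\xi^*(A)>1.3\sqrt{|A|\log q}$ with probability at least $q^{-0.85}$. The clusters are disjoint, so
$$P\big(M(\xi^*)\le1.3\sqrt{\log q}\ \big|\ X,\mathcal F\big)\le\exp(-kq^{-0.85})\to0. \tag{A.5}$$

*Part 2: clusters with a forced member stay below this level.* Let $\mathcal V$ be the class of intersections of a closed ball with at most $p$ open half-spaces. It has finite VC dimension. By Haussler (1995), there is then a constant $C_\varepsilon$ with the following property. For any finite indexed family $W$ of points, there are at most $C_\varepsilon$ subsets of $W$ such that every trace of $\mathcal V$ on $W$ differs from one of them in at most $\varepsilon|W|$ elements.

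For each forced index $j\le q$ and each radius $r=2^i\kappa r_q\le4\bar r$ with $i\ge0$, choose such subsets for
$$W_{j,r}=\{l:\|\tilde B_l-\tilde B_j\|\le r\}.$$
Let $\mathcal N$ be the collection of all chosen subsets. By (E3) there are at most $C\sqrt{q\log q}$ forced indices, and there are $O(\log q)$ radii. Hence $|\mathcal N|\le Cq^{1/2}(\log q)^{3/2}$.

Let $A\in\mathcal A$ contain a forced index $j$, and suppose $|A|\ge\log q$. Apply Lemma A.5 to a partition containing $A$, and let $R$ be the radius defined there. Choose $r=2^i\kappa r_q$ in $[2R,4R)$. Then $A$ is a trace of $\mathcal V$ on $W_{j,r}$. By (E1) and Lemma A.5, $|W_{j,r}|\le KN(r)\le C_3|A|$. We can therefore fix $A'\in\mathcal N$, depending only on $(X,\mathcal F)$, with
$$|A\triangle A'|\le C_3\varepsilon|A|.$$
Also, by (E3),
$$|A\cap\mathcal F|\le\varepsilon\sqrt{N(r)\log q}\le\varepsilon\sqrt{C_3|A|\log q}.$$

By Hoeffding's inequality and a union bound, outside an event of probability at most $2|\mathcal N|q^{-0.605}+2q^2q^{-3}\to0$, we have for all such $A$
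$$|\xi^*(A')|\le1.1\sqrt{|A'|\log q},\qquad|\xi^*(A)-\xi^*(A')|\le\sqrt{6|A\triangle A'|\log q}.$$
Outside that event,
$$\max\{|\xi(A)|,|\xi^*(A)|\}\overset{(1)}{\le}|\xi^*(A)|+2|A\cap\mathcal F|\overset{(2)}{\le}1.3\sqrt{|A|\log q}, \tag{A.6}$$
where (1) holds because $\xi$ and $\xi^*$ differ only at forced indices, and (2) follows from the three preceding displays and (A.4). If $|A|<\log q$, the left side of (A.6) is at most $|A|\le\sqrt{|A|\log q}$, so the same bound holds.

Clusters without forced members have equal sums under $\xi$ and $\xi^*$. Combining this with (A.5) and (A.6), there is a deterministic sequence $\eta_q\to0$ such that
$$P\big(M(\xi)\ne M(\xi^*)\mid X,\mathcal F\big)\le\eta_q\quad\text{on }\mathcal E_q.$$

*Part 3: proof of (a).* Suppose $3\le q\le c_0q_n^*$ and $U_q\le2C_1q/n$, with $C_1$ from Lemma A.3. Since $x^{1+2\sigma}/\log x$ is increasing for $x\ge3$,
$$\frac{qU_q^{2\sigma}}{\log q}\le(2C_1)^{2\sigma}c_0^{1+2\sigma}\frac{\log n}{\log(c_0q_n^*)}.$$
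The last ratio tends to $1+1/(2\sigma)$. Choose $c_0$ so that the right side is eventually below the constant $\tau_0$ of Lemma A.4. That lemma and (A.2) give $P(\mathcal E_q^c)\le q^{-2}+e^{-q/4}$ for all large $q\le c_0q_n^*$.

Fix a large $q_0$, and evaluate both statistics at $\hat q_n$. Because $\hat q_n$ is a function of $X$, for large $n$,
$$P\big(M(\xi)\ne M(\xi^*)\big)\le P(\text{one of the }q_0\text{ nearest observations is forced})+\sum_{q>q_0}(q^{-2}+e^{-q/4})+\sup_{q>q_0}\eta_q.$$
The first term tends to zero as $n\to\infty$, by (A.2) and the bound $E_u|\beta|\le Cu^s$ from Lemma A.3. The other two terms vanish as $q_0\to\infty$.

Given $X$, the randomized test applied to $\xi^*$ rejects with probability exactly $\alpha$. It uses the same critical value and randomization probability as the actual test. Hence $E\phi_n^{\rm r}(\hat q_n)\to\alpha$. All bounds depend only on $(d,s,L,\delta,\bar r)$, which gives the stated uniformity.

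*Part 4: corners.* Let $v$ be a corner. The set $\{z:\|z-v\|=D(z)\}$ is an intersection of half-spaces, so it contains a nondegenerate triangle with vertex $v$. Thus $P_u(B(Z)=v)\ge cu$ for small $u$. By Lemma A.1, $\rho(v)=0$, and all observations projecting to $v$ almost surely have sign $\zeta(v)$.

Let $m$ be the number of selected observations that project to $v$. If $C_0\sqrt{n\log n}\le q=o(n)$, then (A.1) and (A.2) give $m\ge c'q^2/n$ with probability tending to one, for some $c'>0$ not depending on $C_0$.

Take $k$ equal to the number of distinct projections. The optimal cost is then zero, and the clusters are exactly the groups of equal projections. Hence
$$M(\xi)\ge\sqrt m\ge C_0\sqrt{c'\log n}.$$
By (2.2), $\mathrm{cv}<3\sqrt{\log n}$ for large $n$. This proves (c) with $C_0=3/\sqrt{c'}$.

Suppose now that $\sigma<s$, so that $q_n^*=\sqrt{n\log n}$. Start from the member of $\mathcal P_s$ specified in (b), and decrease $\delta$ if necessary so that $\{D>\delta\}\ne\emptyset$. Multiply $f$ by $\lambda\in(0,1)$ on $\{D\le\delta\}$, and move the remaining mass outside that set. The new law belongs to $\mathcal P_s$. For small $u$, $P_u$ is unchanged and $F(u)$ is multiplied by $\lambda$.

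The lower bound on $U_q$ in (A.2), and hence $c'$, is then multiplied by $1/\lambda$. So $C_0$ can be made arbitrarily small. Applying (c) along a subsequence on which $q_n/q_n^*$ is bounded away from zero proves (b) in this case.

*Part 5: proof of (b) when $\sigma=s$.* Start from any member of $\mathcal P_s$, and write $\xi=2T(Z)-1$. By Lemma A.3, $|E_u\xi|\le Cu^s$ for small $u$. Since $F(u/(2C_1^2))\le F(u)/2$, we also have $E_uD(Z)^s\ge cu^s$.

For $a>0$, choose a small $\delta_a\le\delta$ with $a\delta_a^s\le1/2$. Define
$$f_a=\tfrac12f\cdot\big(1+a(2T-1)D^s\big)\quad\text{on }\{D\le\delta_a\},$$
and place the remaining mass outside that set. The function $(2T-1)D^s$ is continuous and has absolute value $|w|^s$ at $b+w\nu(b)$ when $|w|<\rho(b)$. Hence the new law belongs to $\mathcal P_s$.

Under the new law, for large $a$ and small $u$, the mean sign given $D(Z)\le u$ is
$$\frac{E_u\xi+aE_uD(Z)^s}{1+aE_u[\xi D(Z)^s]}\ge\tfrac23(ca-C)u^s.$$
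Since $f_a\le f$, we still have $U_q\ge q/(2C_1n)$ with probability tending to one when $q\to\infty$ and $q=o(n)$. Using the cluster with $k=1$ and Chebyshev's inequality given $U_q$,
$$M(\xi)\ge c''a\sqrt q\,(q/n)^s-O_p(1)=c''a\,(q/q_n^*)^{s+1/2}\sqrt{\log n}-O_p(1),$$
where $c''>0$ does not depend on $a$. Along a subsequence on which $q_n/q_n^*$ is bounded away from zero, a sufficiently large fixed $a$ makes this exceed $3\sqrt{\log n}$ with probability tending to one. This proves (b). ∎

**Proof of Theorem 3.4.** Under $H_1$, the finite signed measure $(f_1-f_0)\mu$ is nonzero. Hence there is a Lipschitz function $g$ on $\mathbb R^d$ with $|g|\le1$ and
$$a\equiv\int g\,(f_1-f_0)\,d\mu\Big/\int(f_0+f_1)\,d\mu>0.$$
By Lemma A.2 and Chebyshev's inequality given $U_q$, $q^{-1}\sum_jg(\tilde B_j)\xi_j\to a$ in probability.

Choose $r>0$ with $r\operatorname{Lip}(g)\le a/4$. Cover the bounded set containing the projections by a fixed number $k$ of balls of radius $r$. The optimal cost with $k$ clusters is at most $qr^2$. By the Cauchy–Schwarz inequality, replacing each $\tilde B_j$ by its centroid changes the preceding average by at most $a/4$.

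With probability tending to one, the $k$ clusters therefore satisfy $\sum_A|\xi(A)|\ge aq/2$. Then $M(\xi)\ge a\sqrt q/(2k)$, while $\mathrm{cv}=O(\sqrt{\log q})$ by (2.2). ∎

### A.2 Auxiliary results

**Lemma A.1.** *For any boundary, $\rho_0$ and $\rho_1$ are Borel. If $\rho(b)>0$, every point having $b$ as a nearest boundary point lies on the line $b+\mathbb R\nu(b)$. The tangential derivative $\nabla\nu$ exists $\mu$-a.e. on $\{\rho>0\}$, with $\|\nabla\nu\|\le1/\rho$. For $G=\{z:D(z)<\rho(B(z))\}$ and every Borel function $g\ge0$,*
$$\int_Gg\,dz=\int_{\{\rho>0\}}\int_{-\rho(b)}^{\rho(b)}g(b+w\nu(b))\det(I+w\nabla\nu(b))\,dw\,d\mu(b). \tag{A.7}$$
*Moreover, (3.1) holds.*

*Proof. Part 1: geometry.* By connectedness, an open ball avoids $\mathcal B$ if and only if $T$ is constant on it. Thus $\rho_t(b)\ge r>0$ if and only if some $z$ has $T(z)=t$ and $D(z)=\|z-b\|=r$. This condition is closed in $b$, because $T$ is locally constant off $\mathcal B$. So $\rho_t$ is Borel. We also obtain
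$$D(z)\le\rho_{T(z)}(B(z)). \tag{A.8}$$

Two disjoint open balls with $b$ on both boundaries have their centers on opposite rays from $b$. If $\rho(b)>0$, all treated balls at $b$ are therefore centered on one ray, with direction $\nu(b)$, and all control balls on the opposite ray. This proves the claim about the line. For $0<|w|<\rho(b)$, the point $b+w\nu(b)$ has unique projection $b$ and is treated exactly when $w>0$.

Let $\rho(b)\ge r>0$. No boundary point lies in either ball of radius $r$ at $b$, so
$$|\langle b'-b,\nu(b)\rangle|\le\|b'-b\|^2/(2r)\quad\text{for all }b'\in\mathcal B. \tag{A.9}$$
If also $\rho(b')\ge r$, the treated ball at either point is disjoint from the control ball at the other. Hence $\|b-b'\pm r(\nu(b)+\nu(b'))\|\ge2r$. Squaring and adding these two inequalities gives
$$\|\nu(b)-\nu(b')\|\le\|b-b'\|/r. \tag{A.10}$$

*Part 2: change of variables.* By (A.9) and (A.10), the set $\{\rho\ge r\}$ is locally contained in a Lipschitz graph, with tangent plane $\nu(b)^\perp$ almost everywhere. On this set, $\nu$ has a tangential derivative almost everywhere, of norm at most $1/r$. It maps $\nu^\perp$ into itself because $\|\nu\|=1$. Derivatives computed for different $r$ agree almost everywhere, so letting $r$ range over the rationals gives $\|\nabla\nu\|\le1/\rho$.

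The map $(b,w)\mapsto b+w\nu(b)$ is a bijection from $\{|w|<\rho(b)\}$ onto $G$. It is locally Lipschitz on $\{\rho\ge r\}\times\mathbb R$, with Jacobian $|\det(I+w\nabla\nu)|$. The area formula for rectifiable sets (Federer, 1969, 3.2.20 and 3.2.23), followed by $r\downarrow0$, gives (A.7). It also shows that $\{z:0<D(z)=\rho(B(z))\}$ is Lebesgue null, since this set lies in the image of the two graphs $w=\pm\rho(b)$.

*Part 3: conditional mean.* On $G\cap\{D\le\delta\}$, (A.7) shows that $(B(Z),D(Z))$ jointly with the sign $\pm1$ has density $h_\pm$ with respect to $d\mu\,dw$. This gives the first line of (3.1). Almost everywhere outside $G$ we have $D(z)>\rho(B(z))$. By (A.8), $T(z)$ is then the side with the larger radius, which gives the second line. ∎

**Lemma A.2.** *Under Assumption 3.1, $f_0$ and $f_1$ are $\mu$-integrable. For every bounded continuous $g$ and $t\in\{0,1\}$,*
$$\lim_{u\downarrow0}\frac1uE\big[g(B(Z))\mathbf 1\{D(Z)\le u,\ T(Z)=t\}\big]=\int gf_t\,d\mu.$$

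*Proof.* We use two known results. First, by BCR (Lemma A.3), Assumptions 3.1(b) and (c) imply the following: $\{T=1\}$ has locally finite perimeter, $\mu$-a.e. point belongs to its reduced boundary, and for some $\eta>0$,
$$\mu(\mathbb B(b,r))\ge\eta r^{d-1} \tag{A.11}$$
for all $b\in\mathcal B$ and all $r$ below a fixed positive radius.

Second, De Giorgi's theorem (Maggi, 2012, Theorems 15.5 and 15.9) gives, at each reduced boundary point $b$, a half-space $\Pi$ through the origin with the following properties as $u\downarrow0$. The sets $(\{T=1\}-b)/u$ converge to $\Pi$ locally in measure, and the measures $u^{1-d}\mu(b+u\,\cdot)$ converge vaguely to $\mathcal H^{d-1}$ on $\partial\Pi$.

*Part 1: local limits.* Fix such a point $b$. Every open ball meeting $\partial\Pi$ has positive limit measure, so it meets $(\mathcal B-b)/u$ for small $u$. Conversely, by (A.11), points of $(\mathcal B-b)/u$ cannot accumulate outside $\partial\Pi$. Hence
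$$D(b+uy)/u\to\operatorname{dist}(y,\partial\Pi).$$
For $y\notin\partial\Pi$ and small $u$, the function $T(b+u\,\cdot)$ is therefore constant on a fixed ball around $y$. Convergence in measure identifies its value as $\mathbf 1\{y\in\Pi\}$. Finally,
$$u^{1-d}\mu(\mathbb B(b+uy,2u))\to\mathcal H^{d-1}(\partial\Pi\cap\mathbb B(y,2)).$$

*Part 2: integration.* Suppose first that $g$ has compact support. Put $\psi_u=(g\circ B)f\,\mathbf 1\{D\le u,T=t\}$. By Fubini's theorem,
$$\frac1u\int\psi_u\,dz=\int\!\int_{\|y\|\le2}\frac{\psi_u(b+uy)}{u^{1-d}\mu(\mathbb B(b+uy,2u))}\,dy\,d\mu(b),$$
where the integrand is zero if its numerator is. Otherwise the denominator is at least $\eta$, by (A.11) at the projection of $b+uy$. Dominated convergence therefore applies.

In coordinates where the half-space on side $t$ is $\{y_d>0\}$, the inner integral tends, for $\mu$-a.e. $b$, to
$$g(b)f_t(b)\int_{\|y\|\le2,\ 0<y_d<1}\frac{dy}{\mathcal H^{d-1}(\partial\Pi\cap\mathbb B(y,2))}=g(b)f_t(b).$$
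The equality holds because the denominator is the area of the slice of $\mathbb B(0,2)$ at height $y_d$.

Applying this to compactly supported functions $0\le g\le1$ that vanish on $\mathbb B(0,r+1)$ gives
$$\int_{\|b\|>r+1}f_t\,d\mu\le\limsup_{u\downarrow0}P(D(Z)\le u,\ \|Z\|>r)/u.$$
Assumption 3.1(d) now yields integrability, and the result for bounded $g$ follows by truncation. ∎

**Lemma A.3.** *Under Assumption 3.2, there are $C_1\ge1$ and $u_0\in(0,1)$ such that, for $u\le u_0$,*
$$u/C_1\le F(u)\le C_1u,\qquad E_u\beta^2\le C_1(u^{2s}+\chi u).$$
*If also $x\in\mathcal B_0$, $0<r\le\bar r$, and $r\ge C_1\chi u$, then*
$$r^{d-1}/C_1\le P_u\big(B(Z)\in\mathbb B(x,r)\big)\le C_1r^{d-1},$$
$$E_u\big[|\beta|\mathbf 1\{B(Z)\in\mathbb B(x,r)\}\big]\le C_1(u^sr^{d-1}+\chi ur^{d-2}).$$

*Proof.* By compactness, Assumption 3.2(a) extends to all $r\le\bar r$ with a different constant. Let $u<\delta$ and $r\ge\chi u$. Call $b\in\mathcal B_0$ *near* if $\operatorname{dist}(b,\Sigma)\le Lu$, and *far* otherwise.

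By Assumption 3.2(b), the near points of $\mathbb B(x,r)$ are covered by at most $C\chi(r/u)^{d-2}$ balls of radius $(L+1)u$. They thus have $\mu$-measure at most $C\chi ur^{d-2}$. The points with $D\le u$ that project onto them lie in the concentric balls of radius $(L+2)u$, and so have probability at most $C\chi u^2r^{d-2}$.

At a far point, $\rho(b)\ge\ell(b)>u$. At almost every far point, the eigenvalues of $\nabla\nu$ are the principal curvatures, up to sign. Assumptions 3.2(c) and (d) then give $h_\pm(b,w)=f(b)(1+O(u^s))$ uniformly for $w\le u$, and hence $|\beta|\le Cu^s$. By (A.7),
$$P\big(D(Z)\le u,\ B(Z)\in\mathbb B(x,r)\big)=2u(1+O(u^s))\int_{\mathcal B_0\cap\mathbb B(x,r)}f\,d\mu+O(\chi u^2r^{d-2}).$$
Assumption 3.2(b) implies $\mu(\Sigma)=0$, so the integral is bounded above and below by multiples of $r^{d-1}$. The first term dominates when $r$ exceeds a large multiple of $\chi u$. Taking $r=\bar r$ gives $F(u)\asymp u$. The other bounds follow on dividing by $F(u)$ and using $|\beta|\le1$ at near points. ∎

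**Lemma A.4.** *Under Assumption 3.2, there are $\kappa\in(0,1)$ and $K\ge2$ with the following property. For $\varepsilon>0$, let $\mathcal E_q$ be the event that:*

*(E1) every ball of radius $r\ge\kappa r_q$ contains at most $KN(r)$ of the $\tilde B_j$, and every ball of radius $\kappa r_q$ contains at most $\frac12\log q$ of them;*

*(E2) every ball centered in $\mathcal B_0$ with radius $r\in[Kr_q,\bar r]$ contains at least $N(r)/K$ of the $\tilde B_j$;*

*(E3) every ball of radius $r\ge\kappa r_q$ contains at most $\varepsilon\sqrt{N(r)\log q}$ of the $\tilde B_j$ with $j$ forced.*

*For each $\varepsilon>0$ there is $\tau_0>0$ such that $P(\mathcal E_q\mid U_q=u)\ge1-q^{-2}$ whenever $q$ is large and $qu^{2\sigma}\le\tau_0\log q$.*

*Proof.* We choose $\kappa$, $K$, and $\tau_0$ in this order, always with $\tau_0\le(\kappa/C_1)^2$. For large $q$, the condition on $u$ implies $u\le u_0$.

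*Part 1: means.* If $\chi=1$, then $u\le\sqrt{\tau_0}\,r_q$. Indeed, for $d=2$ we have $\sigma\le1/2$, so $u\le u^{2\sigma}\le\tau_0r_q$. For $d\ge3$ we have $u\le u^\sigma\le(\tau_0\log q/q)^{1/2}\le\sqrt{\tau_0}\,r_q$.

Lemma A.3 thus applies to every ball centered in $\mathcal B_0$ with radius $r\in[\kappa r_q,\bar r]$. Given $U_q=u$, the number $Y$ of projections in such a ball and the number $Y'$ of forced ones are binomial. They satisfy $N(r)/C_1\le EY\le C_1N(r)$ and
$$\frac{EY'}{\sqrt{N(r)\log q}}\le C_1\Big(\frac{qu^{2s}r^{d-1}}{\log q}\Big)^{1/2}+C_1\chi\Big(\frac{qu^2r^{d-3}}{\log q}\Big)^{1/2}\le C\sqrt{\tau_0/\kappa}. \tag{A.12}$$
The last inequality uses $u^2\le u^{2s}\le u^{2\sigma}$ and $r\le\bar r$, except for the second term when $d=2$. In that case, if $\chi=1$, we have $qu^2/(r\log q)=u^2/(rr_q)\le\tau_0/\kappa$.

*Part 2: a finite family of balls.* Take as centers a maximal $\kappa r_q$-separated subset of $\mathcal B_0$, and as radii the numbers $\min\{2^i\kappa r_q,\bar r\}$, $i\ge0$. By Assumption 3.2(a), this family has at most $q^2$ members for large $q$.

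For any ball of radius $r\ge\kappa r_q$, its intersection with $\mathcal B_0$ lies in a family ball of radius at most $6r$. Any ball centered in $\mathcal B_0$ with radius $r\in[2\kappa r_q,\bar r]$ contains a family ball of radius at least $r/4$.

*Part 3: tail bounds.* Apply (A.1) to a family ball of radius $r$, noting that $N(r)\ge\kappa^{d-1}\log q$. First choose $\kappa$ so small that, for $r\le6\kappa r_q$,
$$P(Y\ge\tfrac12\log q)\le\big(2eC_1(6\kappa)^{d-1}\big)^{(\log q)/2}\le q^{-5}.$$
Next choose $K'\ge1$ so large that $P(Y\ge K'N(r))\le q^{-5}$ for every family ball, and $P(Y\le N(r)/(2C_1))\le q^{-5}$ whenever $r\ge K'r_q$. Set $K=6^d\max\{K',C_1\}$.

Finally, let $\varepsilon'=6^{-(d-1)/2}\varepsilon$. By (A.12), a sufficiently small $\tau_0$ gives
$$P\big(Y'\ge\varepsilon'\sqrt{N(r)\log q}\big)\le\big(eC\sqrt{\tau_0/\kappa}\,/\varepsilon'\big)^{\varepsilon'\kappa^{(d-1)/2}\log q}\le q^{-5}.$$
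The union of all these exceptional events has probability at most $4q^{-3}\le q^{-2}$. Outside it, Part 2 gives (E1)–(E3). ∎

**Lemma A.5.** *Suppose (E1) and (E2) hold and $q$ is large. There are $c_2>0$ and $p\in\mathbb N$, depending only on $(d,\kappa,K)$, such that the following holds for every $k$. Consider an optimal $k$-means partition with a cluster of size at least $\log q$, and let $R$ be the largest distance from a projection to its own centroid. Then $\kappa r_q\le R\le\bar r$, and every cluster $A$ of the partition satisfies*
$$c_2N(R)\le|A|\le KN(R).$$
*Moreover, $A$ is the set of indices whose projections lie in the intersection of a closed ball of radius $R$ with at most $p$ open half-spaces.*

*Proof.* Let $m_A$ be the centroid of $A$, and let $e_j$ be the distance from $\tilde B_j$ to its own centroid. Neither splitting a group nor replacing a center by the group's centroid increases the cost. Hence no assignment to at most $k$ arbitrary centers has cost below $\sum_je_j^2$. In particular, each projection is assigned to a nearest centroid.

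Clearly $R\le\bar r$. The large cluster and (E1) imply $R\ge\kappa r_q$. Then (E1) gives $|A|\le KN(R)$ for all $A$.

*Part 1: the gain from one more center.* We find $x\in\mathbb R^d$ such that
$$\Gamma\equiv\sum_j\big(e_j^2-\|\tilde B_j-x\|^2\big)_+\ge cR^2N(R). \tag{A.13}$$

If $R\ge4Kr_q$, let $x$ be a projection with $e_j=R$. Every centroid is at distance at least $R$ from $x$. Each projection in $\mathbb B(x,R/4)$ thus contributes at least $(3R/4)^2-(R/4)^2=R^2/2$. By (E2), there are at least $N(R/4)/K$ of them.

If $R<4Kr_q$, then by (E1) at least $\frac12\log q$ members of the large cluster have $e_j>\kappa r_q$. They lie in a ball of radius $4Kr_q$, which can be covered by a bounded number of balls of radius $\kappa r_q/2$. One of these contains at least $c\log q$ such members. Taking its center as $x$ gives $\Gamma\ge cr_q^2\log q$. Since $R^2N(R)\le(4K)^{d+1}r_q^2\log q$, (A.13) follows.

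*Part 2: separation.* Let $A\ne A'$ be clusters, and put $\lambda=\|m_A-m_{A'}\|$. Replace the center $m_A$ by $x$. Assign to $x$ every index that contributes positively to $\Gamma$, and assign the remaining members of $A$ to $m_{A'}$. The first change saves $\Gamma$. The second costs at most $\lambda(\lambda+2R)$ per member. By optimality and (A.13),
$$|A|\,\lambda(\lambda+2R)\ge cR^2N(R). \tag{A.14}$$
Since $|A|\le KN(R)$, any two centroids are at least $cR$ apart. By a volume comparison, at most a constant number $p$ of other centroids lie within $2R$ of $m_A$.

*Part 3: size.* Let $r=\max\{R,Kr_q\}$, so that $r\le KR/\kappa$ and, for large $q$, $r\le\bar r$. If another centroid lies within $3r$ of $m_A$, then (A.14) gives $|A|\ge cN(R)$.

Otherwise, fix $j\in A$. Any projection within $r$ of $\tilde B_j$ has its own centroid within $r+2R\le3r$ of $m_A$, so it belongs to $A$. By (E2), $|A|\ge N(r)/K\ge N(R)/K$.

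*Part 4: shape.* A member $j$ of $A$ cannot be equidistant from $m_A$ and another centroid $m_{A'}$. If it were, then $\tilde B_j\ne m_{A'}$, because the centroids are distinct. Moving $j$ to $A'$ and recomputing that centroid would then strictly lower the cost.

If instead $j\notin A$ and $\|\tilde B_j-m_A\|\le R$, then its own centroid lies within $2R$ of $m_A$ and is at least as close to $\tilde B_j$ as $m_A$ is. Thus $A$ consists exactly of the indices whose projections lie in $\mathbb B(m_A,R)$ and are strictly closer to $m_A$ than to each of the at most $p$ other centroids within $2R$ of it. ∎

## Appendix B. A boundary whose projections reveal every side

Let
$$g(x)=\sum_{j\ge1}j4^{-j}\cos(2^jx),\qquad T(z)=\mathbf 1\{z_d\ge g(z_1)\}.$$
The derivative $g'$ is bounded and Hölder continuous of every order below one. The boundary is a Lipschitz graph, so Assumption 3.1 and $H_0$ hold for any continuous, compactly supported density that is positive at some boundary point.

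We show that $\rho\equiv0$, using the classical argument for lacunary series. Suppose $\rho(b)>0$, and let $x$ be the first coordinate of $b$. By (A.9), $\nu(b)$ is normal to the graph and
$$|g(x+h)-g(x)-g'(x)h|\le Ch^2\quad\text{for all }h.$$
Choose a Schwartz function $\psi$ whose transform $\int\psi(y)e^{i\omega y}dy$ is supported in $(1/2,2)$ and equals one at $\omega=1$. Since $\psi$ integrates affine functions to zero, the last bound gives
$$\int g(x+2^{-j}y)\psi(y)\,dy=O(4^{-j}).$$
Termwise integration shows that the same integral equals $\frac12j4^{-j}e^{i2^jx}$, a contradiction for large $j$.

Hence $\theta=1$. By (3.1), the side of almost every observation near the boundary is a function of its projection. The two-cluster test of Theorem 3.2(b) is therefore invalid on this boundary for large fixed $q$, whereas for $d\ge3$ the $k$-means test is valid for every fixed $q$.
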